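# The Price of Persistence: When Remembered Prefixes Defeat Test-Time Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Persistent-pool search keeps every generated prefix available for expansion, so an under-scored prefix is never lost. It also keeps every over-scored prefix. We ask when the second effect outweighs the first. In our model a solution needs $H$ units of progress, and a process reward model (PRM) observes progress with an independent error $\eta$. For polynomially tailed errors with finite mean, Subpool Selection with $M$ parents and subpool ratio $\rho$ has a critical width $M/\rho=\Theta(\log H)$. Every constant width needs $e^{\Omega(H)}$ expansions, while the best width needs $\Theta(H\log H)$. We then consider all persistent-pool rules that favor higher scores and show that their optimal budget is $\exp\Theta(\log H+\mathbb E\min\{\eta_+,H\})$. For tail index $\alpha<1$ this is $\exp\Theta(H^{1-\alpha})$. Beam search, which forgets, needs only $O(H\log H)$ expansions however heavy the tail is. With Gaussian errors the comparison reverses, and persistence saves a factor of order $\log H$.

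## 1 Introduction

PRM-guided test-time scaling repeatedly chooses which partial solutions to extend. Frontier-only methods such as beam search choose among the newest children. Tran et al. [1] observe that one low score can then remove a good prefix permanently, and they propose choosing from a *persistent pool* of earlier prefixes.

Persistence creates its own difficulty, which they call the *blocker problem*: over-scored prefixes stay at the top of the ranking and absorb the budget. Their remedy is Subpool Selection (SPS), which expands the best $M$ members of a random subpool. It performs well on mathematical benchmarks.

However, expanding a blocker does more than waste one step. Each child receives a new PRM error and may become a blocker itself. A stalled search therefore strengthens the obstacle that stalled it. This suggests a question: *does subpooling control this feedback, and if not, can any rule that follows the scores?*

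We answer it in a model of stepwise progress with independent errors. The answer is governed by the upper tail of the error, measured in units of progress.

**Contributions.** For polynomial tails with finite mean, we locate the transition of SPS from superpolynomial to near-linear cost, up to constant factors in $M/\rho$ (Theorems 1 and 2). At this precision, subpooling has the same effect as increasing $M$. We determine the logarithm of the optimal budget over all score-monotone persistent rules, again up to constant factors (Theorem 3). Finally, we show that discarding old prefixes gives $O(H\log H)$ cost with no tail bound at all (Theorem 1). Together these results separate persistent from frontier-only search superpolynomially, in favor of the latter.

## 2 Related Work

**Search with imperfect verifiers.** SPS adapts the selective sampling of SeeA\* [2]. The theorem in [1] concerns the large-sample consistency of its other algorithm, Power Backtrack SMC, and no runtime bound is given for SPS. Rohatgi et al. [3] and Golowich et al. [4] prove sampling guarantees for backtracking walks and particle filters. Dalal et al. [5] and Joo and Klabjan [6] analyze overestimation in beam selection. Kwa et al. [7] show that heavy-tailed reward error can make proxy optimization useless. In our setting the same heavy-tailed PRM is adequate for one memory rule and inadequate for another.

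**Evolutionary search under noise.** Our model is a lattice version of the homogeneous progress model, which Lengler and Ravi [8] attribute to E. Real. They analyze its noiseless case and simulate Gaussian noise. Stagnation from an overvalued parent was studied by Arnold and Beyer [9], while Antipov and Doerr [10] show that keeping old evaluations can help.

The closest separation is due to Lengler, Schiller and Sieberling [11]. On OneMax with planted optima of random height, they show that an elitist algorithm with one parent can be exponentially slower than its non-elitist counterpart. Our Theorem 3 covers every score-monotone rule on an unbounded pool, including adaptive rules that often expand low-ranked prefixes, and it has a matching upper bound. Theorems 1 and 2 identify the width at which the obstruction disappears.

**Forgetting.** Removing old individuals is the idea of aging evolution [12], and Fackeldey and Schütte [13] report a numerically optimal memory depth under noise. Our upper bound follows the level-by-level style of Dang and Lehre [14]. Its additional task is to control all blockers accumulated since the start of the search.

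## 3 Problem Setup and Monotone Selection

### 3.1 Levels and PRM errors

Each prefix $z$ has a hidden *level* $q(z)$, and the prompt has level $0$. A child has level
$$q(z)=q(\mathrm{pa}(z))+\xi(z),\qquad \xi\in\{1,0,-1,\dots\}\cup\{-\infty\}.$$
The value $-\infty$ represents a fatal mistake. We assume $p_+:=\Pr(\xi=1)\ge p$ and $\Pr(\xi=0)\ge p$ for some $p>0$. A prefix of level $H$ is a solution and is recognized as one.

Each prefix is scored once:
$$r_{\rm PRM}(z)=\psi(s(z)),\qquad s(z)=q(z)+\eta(z).$$
Here $\psi$ is strictly increasing and may be bounded. The steps $\xi(z)$ are i.i.d., the errors $\eta(z)$ are i.i.d., and the two families are independent. Ties at $-\infty$ are broken by birth order.

The tail $G(x)=\Pr(\eta>x)$ is assumed continuous and everywhere positive. By shifting $\psi$ we take $G(0)=1/2$. We call the errors **heavy-tailed** if, for some constant $D$,
$$G(x)\le D\,G(2x)\qquad\text{for all }x\ge0. \tag{1}$$
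This holds whenever $G(x)\asymp x^{-\alpha}$ as $x\to\infty$, for any $\alpha>0$. We write
$$I(H)=\int_0^H G(x)\,dx=\mathbb E\min\{\eta_+,H\}.$$

### 3.2 Selection and memory

We use the master algorithm of [1]. Fix a branching factor $B$ and put $N=BM$. The initial pool $\mathcal P_0$ has $N_0\ge N$ children of the prompt. In round $t$, a rule selects a multiset of $M$ parents from $\mathcal P_{t-1}$, and each parent receives $B$ children. We also allow a rule to select any number of *distinct* parents. A method is *persistent* if it adds all children to the pool and deletes nothing.

Let $\tau_H$ be the number of prefixes generated by the end of the first round that reaches level $H$. The **budget** of a method is the least $T$ with $\Pr(\tau_H\le T)\ge1/2$. Throughout, $H,T\ge2$. Constants $c,C>0$ depend only on $B$ and the laws of $\xi$ and $\eta$, and may change from line to line.

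**SPS** is persistent. It draws a uniform subpool of size $\max\{M,\lfloor\rho_t|\mathcal P_{t-1}|\rfloor\}$ and selects its $M$ highest-scoring members. For a fixed ratio $\rho_t=\rho\in(0,1]$, its *width* is
$$L=M/\rho .$$
Greedy Selection is the case $\rho=1$.

**Aging SPS** groups rounds into *stages* of $R=\lceil256/(pB\rho)\rceil$ rounds. At the end of each stage it deletes all prefixes not born in that stage. When $\rho=1$ and $B\ge256/p$, we have $R=1$, and this is exactly beam search.

Let $w_t(z)$ be the expected number of children of $z$ in round $t$, given the past and the parameters chosen for that round. A persistent method is **monotone** if
$$r_{\rm PRM}(z)>r_{\rm PRM}(z')\ \Longrightarrow\ w_t(z)\ge w_t(z').$$
Its parameters may depend on the whole history, even on hidden levels. Examples are SPS with any adaptive subpool size, score thresholds, and sampling from the pool in proportion to $r_{\rm PRM}^{\beta_t}$ for any $\beta_t\ge0$.

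## 4 The Cost of Persistence

### 4.1 Subpool Selection has a critical width

**Theorem 1 (Wide search is fast).** *Take a fixed ratio $\rho$ and $N_0=RN$. Then*
$$\Pr(\tau_H>CHL)\le CH^2e^{-cL}$$
*holds for SPS if $\mathbb E\eta_+<\infty$, and for Aging SPS with no moment assumption.*

While the search advances steadily, it leaves $O(L)$ prefixes at each level. One that lies $x$ levels behind is still a blocker with probability about $G(x)$. A finite mean makes these contributions summable. A stall disrupts this balance, and a narrow search eventually stalls for too long.

**Theorem 2 (Narrow search is trapped).** *Suppose the errors are heavy-tailed. Run SPS with any adaptive ratios $\rho_t\in[\rho,1]$, and let $L=M/\rho$. Then*
$$\Pr(\tau_H\le T)\le\exp\Big(1-e^{-CL}\frac{H}{\log T}\Big).$$

The default in [1] takes $\rho_t$ to be the mean PRM score of the pool. Theorem 2 covers it whenever scores lie in $[R_{\min},1]$ with $R_{\min}>0$.

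**Corollary 1 (Critical width).** *Suppose the errors are heavy-tailed and $\mathbb E\eta_+<\infty$. As $H\to\infty$, SPS satisfies the following.*

1. *If $L\le c\log H$, then $\tau_H>e^{\sqrt H}$ with probability tending to one. If $L$ is constant, the budget is $e^{\Omega(H)}$.*
2. *If $L\ge C\log H$ and $N_0=RN$, then $\tau_H=O(HL)$ with probability tending to one.*
3. *The least budget over all $M$, $\rho$ and $N_0$ is $\Theta(H\log H)$.*

### 4.2 The best monotone rule

One might try to handle heavier tails by adapting the subpool size or the sampling temperature. Let $T^*(H)$ be the least budget of any monotone persistent method with branching factor $B$.

**Theorem 3 (Price of persistence).** *Suppose the errors are heavy-tailed. Every monotone persistent method satisfies*
$$\Pr(\tau_H\le T)\le\frac{C\log T}{I(H)}. \tag{2}$$
*If $B\ge2/p$, then*
$$\log T^*(H)=\Theta\big(\log H+I(H)\big).$$
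*The upper bound is attained by a deterministic sequence of score thresholds.*

Thus a polynomial budget is possible exactly when $I(H)=O(\log H)$. Among power laws, the Cauchy tail is the boundary. Beyond it, Theorem 1 shows that the scores still carry enough information for near-linear search, provided old prefixes are dropped.

### 4.3 When persistence helps

**Proposition 1.**

1. *Suppose $\mathbb E\eta_+<\infty$ and $\mathbb E[1/G(\eta-1)]<\infty$, as holds for Gaussian errors of any variance. Greedy Selection with $M=B=1$ and a large constant $N_0$ has budget $\Theta(H)$.*
2. *If $\Pr(\xi=-\infty)>0$, beam search of any width has budget $\Omega(H\log H)$.*

| Error tail | Persistent pool | Beam search |
|---|---|---|
| Gaussian | $\Theta(H)$ for sequential Greedy Selection | $\Theta(H\log H)$ |
| $x^{-\alpha}$, $\alpha>1$ | SPS: $e^{\Omega(H)}$ at constant width, $\Theta(H\log H)$ at the best width | $\Theta(H\log H)$ |
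| $x^{-1}$ | $H^{\Theta(1)}$ for the best monotone rule | $\Theta(H\log H)$ |
| $x^{-\alpha}$, $\alpha<1$ | $\exp\Theta(H^{1-\alpha})$ for the best monotone rule | $\Theta(H\log H)$ |

*Table 1: Budgets when fatal mistakes are possible. Beam search uses a fixed $B\ge256/p$ and its best width.*

## 5 Conclusion

A persistent pool protects against false negatives and accumulates false positives. With Gaussian errors this trade saves a logarithmic factor. With polynomial tails of finite mean, SPS needs logarithmic width and the saving disappears. With tail index below one, no monotone rule is polynomial, although aging restores near-linear cost.

These results are asymptotic, with unoptimized constants, so they do not contradict the 30-round experiments of [1]. They assume independent errors and a homogeneous step law. The lower bounds do not cover rules that rescore prefixes or penalize repeated expansion. Nor do they cover Power Backtrack SMC, which resamples its pool and uses parents' scores. The critical width for tails between Gaussian and polynomial remains open.

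## Appendix A. Selection probabilities

In all proofs the search continues past level $H$. Children are revealed one at a time, with each step revealed before the corresponding error. We use two standard facts about uniform subsets of fixed size. Decreasing events that depend on disjoint sets of membership indicators are negatively correlated [15]. Hypergeometric variables obey the moment generating function bounds of the corresponding binomials [16].

**Lemma 1 (Selection by rank).** *Let $\pi_k$ be the probability that SPS selects the prefix of rank $k$, with $\pi_k=0$ beyond the pool size. Then $\pi_k$ is nonincreasing, and:*

1. *if $\rho_t=\rho$ and the pool has a prefix of rank $k\le L/2$, then $\pi_k\ge\rho/4$;*
2. *if $\rho_t\ge\rho$ and $\ell=\lceil16L\rceil$, then $\pi_{k+\ell}\le\pi_k/2$.*

*Proof.* Let $n$ and $K$ be the pool and subpool sizes. Then $\pi_k=(K/n)\Pr(Y_{k-1}<M)$, where $Y_j$ counts how many of $j$ specified items lie in a uniform $(K-1)$-subset of $n-1$ items. This is nonincreasing in $k$.

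For part 1, note that $K/n\ge\rho/2$. If $K=M$, the whole subpool is selected. Otherwise $K/n\le\rho$, so $\mathbb EY_{k-1}\le M/2$ and Markov's inequality applies.

For part 2 we may assume $k+\ell\le n$. Then $K-1\ge\rho n-2\ge\rho n/2$, so $\mathbb EY_\ell\ge8M$. The variance is at most the mean, so Chebyshev's inequality gives $\Pr(Y_\ell<M)\le1/2$. Negative correlation gives $\Pr(Y_{k-1+\ell}<M)\le\Pr(Y_{k-1}<M)\Pr(Y_\ell<M)$. ∎

## Appendix B. Wide search

### B.1 Progress in one stage

**Lemma 2 (One stage).** *Fix $\varepsilon\in(0,1)$ and $h\ge0$. At the start of a stage, choose a set $S$ of $m\ge\varepsilon L/4$ pool members. Except with conditional probability $2e^{-c(\varepsilon,h)L}$, one of the following holds.*

- *Some member of $S$ has rank greater than $L/2$ in some round of the stage.*
- *During the stage, $S$ has at least $8G(h)m$ children with $\xi=1$ and $\eta>h$.*

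*Proof.* Call a round *open* if all members of $S$ have rank at most $L/2$. This implies $\rho m\le M/2$. Let $X$ be the number of members selected in an open round. We claim that, given the past,
$$\mathbb Ee^{-\lambda X}\le e^{-\lambda\rho m/8} \tag{3}$$
for a fixed $\lambda\ge\varepsilon/16$.

If $M\le16/\varepsilon$, take $\lambda=\varepsilon/16$. Then $e^{-\lambda X}\le1-\lambda X/2$, and Lemma 1 gives (3).

Otherwise $\rho m\ge4$, and we take $\lambda=1$. The number $Y$ of members of $S$ in the subpool has mean at least $\rho m/2$, so $\mathbb Ee^{-Y}\le e^{-0.3\rho m}$. We have $X=Y$ unless $K>M$ and more than $M$ of the top $\lfloor L/2\rfloor$ prefixes enter the subpool. By Chernoff's bound this has probability at most $e^{-M/6}\le e^{-\rho m/3}$. Hence $\mathbb Ee^{-X}\le2e^{-0.3\rho m}\le e^{-\rho m/8}$.

By (3), the probability that all $R$ rounds are open and contain at most $R\rho m/16$ selections from $S$ is at most $e^{-\lambda R\rho m/16}$. With more selections, $S$ has at least $16m/p$ children. Each of the first $\lceil16m/p\rceil$ qualifies independently with probability at least $pG(h)$. Chernoff's bound finishes the proof. ∎

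### B.2 Proof of Theorem 1

Each stage, like the initial pool, contributes $RN\le C_1L$ prefixes, where $C_1=256/p+B$. Choose an integer $A\ge2$ such that
$$15C_1\,\mathbb E[\eta\mathbf 1\{\eta>A\}]\le\tfrac18\ \text{ for SPS},\qquad 2C_1G(A)\le\tfrac18\ \text{ for Aging SPS}. \tag{4}$$
Set $\gamma=G(3A)$ and $\varepsilon=\gamma^{2A+1}/16$.

Let $\mathcal P^j$ be the pool at the start of stage $j\ge0$. Let $n^j(x)$ count its members of level at least $x$, and let $n^j(x,h)$ count those that also have $\eta>h$. Throughout stage $j$ the pool is contained in $\mathcal U^j=\mathcal P^j\cup\mathcal P^{j+1}$.

**A good event.** We require $n^0(0)\ge\varepsilon L$. We also require the following for $h\in\{0,3A\}$ and all integers $0\le j\le3(H+A)$, $-A\le x\le H+A$ and $0\le b\le H+3$.

- **(E1)** If $n^j(x)\ge\varepsilon L$, then $n^j(x,h)\ge G(h)n^j(x)/2$.
- **(E2)** If $n^j(x,h)\ge\varepsilon L/4$ and at most $L/2$ members of $\mathcal U^j$ have $s>x+h$, then $n^{j+1}(x+1,h)\ge8G(h)n^j(x,h)$.
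- **(E3)** Call $z$ a *$b$-blocker* if $q(z)<(b-1)A$ and $s(z)>bA$. If
$$\mu_b^j:=\sum_{z\in\mathcal U^j:\ q(z)<(b-1)A}G(bA-q(z))\le L/8,$$
then $\mathcal U^j$ has at most $L/4$ $b$-blockers.

Each requirement fails with probability at most $Ce^{-cL}$. For the initial one, use $N_0\ge256L/p$. The errors in (E1) form an initial segment of an i.i.d. sequence, so we sum Chernoff's bound over all segment lengths at least $\varepsilon L$. Requirement (E2) follows from Lemma 2.

For (E3), reveal $\mathcal U^j$ in birth order. The process $2^{\#\text{blockers}}e^{-(\text{partial sum of }\mu_b^j)}$ is a supermartingale, so the failure probability is at most $2^{-L/4}e^{L/8}$.

All requirements therefore hold with probability at least $1-CH^2e^{-cL}$. The rest of the argument is deterministic.

**Induction.** Put $j_0=0$, and let $j_k$ be the first $j\ge j_{k-1}$ with $n^j(kA)\ge\varepsilon L$. We show that $j_{k+1}\le j_k+3A$ for $k<\lceil H/A\rceil$. Assume this for smaller indices.

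We first check that $\mu_b^j\le L/8$ for $b\in\{k,k+2\}$ and $j<j_k+3A$. For Aging SPS this follows from $|\mathcal U^j|\le2C_1L$ and (4).

For SPS, take $2\le i<k$. At the start of stage $j_{k-i}-1$, fewer than $\varepsilon L$ prefixes had level at least $(k-i)A$. So the number in $\mathcal U^j$ with level at least $(b-i)A$ is at most
$$\varepsilon L+C_1L\big(3A(i+1)+1\big)\le15C_1AL(i-1).$$
For $i\ge\max\{k,2\}$ the same expression bounds all of $\mathcal U^j$. A prefix with level in $[(b-i)A,(b-i+1)A)$ contributes at most $G((i-1)A)$ to $\mu_b^j$. Summation by parts gives
$$\mu_b^j\le15C_1L\cdot A\sum_{i\ge1}G(iA)\le15C_1L\,\mathbb E[\eta\mathbf 1\{\eta>A\}]\le L/8.$$

Now suppose, for a contradiction, that $n^j((k+1)A)<\varepsilon L$ for all $j\in[j_k,j_k+3A]$.

*Case 1: $n^j((k-1)A)\le L/8$ for all $j\in[j_k,j_k+A]$.* For $j_k\le j<j_k+A$, (E3) shows that at most $L/4+2L/8$ members of $\mathcal U^j$ have $s>kA$. By (E1), $n^{j_k}(kA,0)\ge\varepsilon L/4$. Applying (E2) $A$ times with $h=0$ gives $n^{j_k+A}((k+1)A)\ge\varepsilon L$, a contradiction.

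*Case 2: $n^{j'}((k-1)A)>L/8$ for some $j'\in[j_k,j_k+A]$.* For $j'\le j<j'+2A$, at most $L/4+2\varepsilon L\le L/2$ members of $\mathcal U^j$ have $s>(k+2)A$. By (E1), $n^{j'}((k-1)A,3A)\ge\gamma L/16$. Applying (E2) $2A$ times with $h=3A$ gives
$$n^{j'+2A}((k+1)A)\ge\gamma^{2A+1}L/16=\varepsilon L,$$
again a contradiction.

Level $H$ is therefore reached within $3(H+A)$ stages, each of cost at most $C_1L$. ∎

## Appendix C. Lower bounds for monotone selection

Assume (1) throughout this appendix. We construct a clock that limits true progress, and then bound its growth in terms of the logarithm of the pool size.

### C.1 Selection pressure

Fix a base level $x\ge1$, and condition on the history up to a stopping time at which no prefix has reached it. Call later prefixes with $q\ge x$ *members*, and call $q-x$ their *height*. A member whose parent is not a member has height $0$. Let $n_t$ be the number of members after round $t$, and let $Q_t$ be their greatest height.

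Lemmas 3–5 remain valid if some steps, chosen according to the past and the parent, are drawn conditionally on $\xi\le0$. We need this in Section C.5.

For $y\ge0$, let $U^y_1,U^y_2,\dots$ be the values $G(\eta)$ of the members of height at least $y$, in birth order. For any one $y$ we may draw this sequence in advance as i.i.d. uniforms, because a prefix's height is determined before its error. Define
$$V_y(m)=\sup_{u>0}\frac{\#\{i\le m:U_i^y\le u\}}{u}.$$

Consider a round $t$ with $n=n_{t-1}\ge1$, and put $g=Q_{t-1}$. Let $v_1\ge\dots\ge v_n$ be the members' weights $w_t$ in score order, with sum $v$ and $v_{n+1}=0$. Let $\eta_{(k)}$ be their $k$-th largest error. Set
$$\Gamma_t=\max\Big\{1,\max_{k\le n}\frac{nG(\eta_{(k)})}k\Big\},\qquad k^*=\frac{nG(2g)}{\Gamma_t},$$
$$\kappa_t=\frac{D\Gamma_tv}{n}+v_{\lceil k^*\rceil},\qquad \zeta_t=\frac{\Gamma_t^2v}{n}.$$
All of these are known at the start of round $t$.

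**Lemma 3 (Pressure).** *We have $v\le\kappa_tn$, and:*

1. *if $m$ members have height at least $y$, their total weight is at most $\kappa_tV_y(m)$;*
2. *$\kappa_tG(g)\le2D\zeta_t$;*
3. *for SPS with $\rho_t\ge\rho$, $\ \kappa_t\le\big(D+68L/(nG(2g)^2)\big)\zeta_t$.*

*Proof.* The first assertion holds because $D,\Gamma_t\ge1$.

Heights lie in $[0,g]$, so each of the $k$ highest-scoring members has error at least $\eta_{(k)}-g$. The total weight in part 1 is therefore at most
$$V_y(m)\sum_k(v_k-v_{k+1})\,G(\eta_{(k)}-g).$$
If $k<k^*$, then $G(\eta_{(k)})<G(2g)$, so $\eta_{(k)}>2g$. By (1),
$$G(\eta_{(k)}-g)\le G(\eta_{(k)}/2)\le D\Gamma_tk/n.$$
For $k\ge k^*$, bound $G$ by one. Since $\sum_kk(v_k-v_{k+1})=v$, part 1 follows.

Part 2 follows from $v_{\lceil k^*\rceil}\le v/k^*$ and (1).

For part 3, members that are $\ell$ apart in their own ranking are at least $\ell$ apart in the pool. Lemma 1 gives $v_{k+\ell}\le v_k/2$, and hence $\sum_kkv_k\le2\ell v$. By monotonicity, $v_k\le4\ell v/k^2\le68Lv/k^2$. Apply this with $k=\lceil k^*\rceil$. ∎

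### C.2 A clock that limits progress

Fix $\nu\ge1$ and let $t_1$ be the first round with $n_{t_1}\ge\nu$. Suppose that all members then have height $0$. Define the clock by $u_{t_1}=0$ and
$$u_t=\log(n_{t-1}/\nu)+\sum_{t_1<t'\le t}\kappa_{t'}\qquad(t>t_1).$$
Let $X_y(u)$ count the children born to members of height at least $y$ in rounds $t>t_1$ with $u_t\le u$. Put $\Lambda=56^2$.

**Lemma 4 (Climbing takes clock time).** *For all integers $y\ge0$ and all $u\ge0$,*
$$\mathbb E\sqrt{X_y(u)}\le\sqrt\nu\;2^{\Lambda u-y}.$$

*Proof.* We start with two inequalities. If $Y$ is a sum of nonnegative adapted terms and $Y'$ is the sum of their conditional means, then
$$\mathbb E\sqrt Y\le2\,\mathbb E\sqrt{Y'}. \tag{5}$$
This is a case of the concave function inequality in [18]. To verify it, stop just before the conditional means sum to more than $\lambda$. This gives $\mathbb E\min(Y,\lambda)\le2\,\mathbb E\min(Y',\lambda)$, which we integrate against $\lambda^{-3/2}d\lambda$.

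Next, let $m$ be a random count such that $\{m\ge i\}$ is decided before $U_i^y$ is revealed. Then
$$\mathbb E\sqrt{V_y(m)}\le7\,\mathbb E\sqrt m. \tag{6}$$
Indeed, let $V^{(r)}$ be the supremum defining $V_y$, taken over the indices in $[2^r,2^{r+1})$. Daniels' inequality [17] states that the empirical distribution function $F$ of i.i.d. uniforms satisfies $\Pr(\sup_uF(u)/u>\lambda)\le1/\lambda$. Thus $\mathbb E\sqrt{V^{(r)}}\le2\cdot2^{r/2}$. Moreover $V_y(m)\le\sum_r\mathbf 1\{m\ge2^r\}V^{(r)}$, and each indicator is independent of its $V^{(r)}$. Subadditivity of the square root and $\sum_{2^r\le m}2^{r/2}\le3.5\sqrt m$ give (6).

Now let $\delta=1/\Lambda$. Give each child of a member in round $t>t_1$ an independent uniform timestamp in $[u_t-\kappa_t,u_t]$. These intervals are ordered and have disjoint interiors. Let $Y_{y,j}$ count the children with parent height at least $y$ and timestamp in $[j\delta,(j+1)\delta)$. Put $a_{y,j}=\mathbb E\sqrt{Y_{y,j}}$.

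A round whose interval meets this window has $n_{t-1}\le\nu e^{(j+1)\delta}$. Since $v\le\kappa_tn_{t-1}$, Jensen's inequality gives
$$a_{0,j}\le\sqrt{\delta\nu}\,e^{(j+1)\delta/2}.$$

For $y\ge1$, let $m$ count the members of height at least $y$ born in rounds with $u_t<(j+1)\delta$. It includes every such member present at the start of a round whose interval meets the window. By Lemma 3, the conditional means of the contributions to $Y_{y,j}$ sum to at most $\delta V_y(m)$.

Since $u_t$ is known at the start of round $t$, inequality (6) applies to $m$. Each member counted by $m$ has a parent of height at least $y-1$, so $m\le\sum_{i\le j}Y_{y-1,i}$. Therefore (5) and (6) give
$$a_{y,j}\le14\sqrt\delta\,\sum_{i\le j}a_{y-1,i}.$$

Put $b_y=\sum_{j\ge0}2^{-j}a_{y,j}$. Then $b_0\le\sqrt\nu$ and $b_y\le28\sqrt\delta\,b_{y-1}=b_{y-1}/2$. Finally,
$$\mathbb E\sqrt{X_y(u)}\le\sum_{j\le\Lambda u}a_{y,j}\le2^{\Lambda u}b_y. \qquad∎$$

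### C.3 The cost of one doubling

**Lemma 5 (Logarithmic growth).** *Let $Z_i$ be the sum of $\zeta_t$ over rounds with $2^i\le n_{t-1}<2^{i+1}$.*

1. *If $2^i\ge N$, then $\mathbb EZ_i\le C_2$, where $C_2$ depends only on $p$ and $B$.*
2. *If $x=1$ and we start before $\mathcal P_0$ is drawn, then $\sum_{0\le i\le\log_2T}\mathbb EZ_i\le C\log T$.*

*Proof.* Let $\bar\Gamma_i$ be the largest value of the statistic $\Gamma$ computed from $U^0_1,\dots,U^0_n$ for $2^i\le n<2^{i+1}$. If $\bar\Gamma_i>\lambda\ge4$, then for some $k\ge1$ fewer than $k$ of the first $2^i$ uniforms lie below $\lambda k/2^{i+1}<1$. This has probability at most $\sum_ke^{-\lambda k/16}$. So $\mathbb E\bar\Gamma_i^2$ is bounded by an absolute constant.

Let $d_t$ count the members born to members in round $t$. Its conditional mean is at least $pv$. Over the rounds defining $Z_i$, the $d_t$ sum to at most $2^i$ before the last round, and the last contributes at most $B2^{i+1}+N$. Hence
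$$\mathbb EZ_i\le p^{-1}(1+2B+N2^{-i})\;\mathbb E\big[\bar\Gamma_i^2\,\mathbf 1\{\text{some such round occurs}\}\big].$$
This proves part 1.

In part 2, the indicator is at most $\mathbf 1\{n_0<2^{i+1}\}$. The variable $n_0\sim\mathrm{Bin}(N_0,p_+)$ is independent of the sequence $U^0$, and
$$\sum_iN2^{-i}\Pr(n_0<2^{i+1})\le4N\,\mathbb E\frac1{n_0+1}\le\frac4p. \qquad∎$$

### C.4 Proof of the lower bound in Theorem 3

Take $x=1$ and $\nu=1$. The first members all have height $0$, so Lemma 4 applies. Let
$$\Delta=\sup_{t>t_1}(Q_t-2\Lambda u_t)_+,$$
with $\Delta=0$ if no member ever appears. If $\Delta>k$ for an integer $k\ge0$, then $X_{2\Lambda(j-1)+k}(j)\ge1$ for some $j\ge1$. Lemma 4 gives $\Pr(\Delta>k)\le C2^{-k}$, so $\mathbb E\Delta\le C$.

Suppose $\tau_H\le T$, and sum over rounds $t>t_1$ until height $H-1$ is reached. The maximum height rises by at most one per round, and the weights $G(Q_{t-1})$ are nonincreasing. Summation by parts and Lemma 3(2) give
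$$\begin{aligned}
I(H)-\tfrac12\le\sum_{y=0}^{H-2}G(y)&=\sum_t(Q_t-Q_{t-1})\,G(Q_{t-1})\\
&\le\Delta+2\Lambda\sum_t(u_t-u_{t-1})\,G(Q_{t-1})\\
&\le\Delta+2\Lambda\log T+4\Lambda D\sum_{i\le\log_2T}Z_i .
\end{aligned}$$
By Lemma 5, the last line has expectation at most $C\log T$. Markov's inequality proves (2). Since also $\tau_H\ge H$, we obtain $\log T^*(H)\ge c(\log H+I(H))$. ∎

### C.5 Proof of Theorem 2

**Lemma 6 (A trap can form after any history).** *In the setting of Theorem 2, start as in Section C.1. With conditional probability at least $e^{-CL}$, we have $Q_t\le C\log T$ in each of the next $T$ rounds for which $n_{t-1}\le T$.*

*Proof.* Let $\nu$ be the least power of two that is at least $C_4L$, where $C_4\ge B$ is chosen below. Then $\nu\ge N$. Define a nondecreasing cap by $c_t=0$ for $t\le t_1$ and $c_t=2\Lambda\lceil u_t\rceil$ afterwards. It is known at the start of round $t$.

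Call a child in round $t$ *exposed* if its parent has height $c_t$. Let $\mathbb Q$ be the law under which the steps of exposed children are conditioned on $\xi\le0$. Under $\mathbb Q$ we have $Q_t\le c_t$, and Lemmas 3–5 apply.

**Few children are exposed.** Up to round $t_1$, each exposed child becomes a member with probability at least $p$, and at most $2\nu$ members are born. So the number $F_1$ of these exposed children has $\mathbb E_{\mathbb Q}F_1\le2\nu/p$.

The number of later exposed children satisfies $F_2\le\sum_{j\ge1}X_{2\Lambda j}(j)$. Lemma 4 gives $\mathbb E_{\mathbb Q}\sqrt{F_2}\le\sqrt\nu$. With $\mathbb Q$-probability at least $3/4$, therefore,
$$F_1+F_2\le(16/p+64)\nu. \tag{7}$$

**The cap rises slowly.** Let $\Sigma_i$ be the sum of $\zeta_t$ over rounds with $\nu\le n_{t-1}<2^i\nu$. Lemma 5 gives $\mathbb E_{\mathbb Q}\Sigma_i\le C_2i$. Put $i_T=\lceil\log_2T\rceil+1$. By Markov's inequality, with $\mathbb Q$-probability at least $3/4$,
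$$\Sigma_i\le16C_2i^3\ \text{ for all }i\ge1,\qquad \Sigma_{i_T}\le8C_2i_T. \tag{8}$$

On this event we show by induction that $\kappa_t\le(D+1)\zeta_t$ for $t>t_1$. Suppose this holds for earlier rounds and $2^{i-1}\nu\le n_{t-1}<2^i\nu$. Then $u_{t-1}\le i+(D+1)\Sigma_i$. So $Q_{t-1}\le C_3i^3$, with $C_3$ independent of $C_4$.

By (1), $G(y)\ge c(1+y)^{-\log_2D}$ for $y\ge0$. We can therefore choose $C_4$ so that
$$2^{i-1}C_4\,G(2C_3i^3)^2\ge68\qquad\text{for all }i\ge1.$$
Lemma 3(3) completes the induction. The second bound in (8) now gives $u_t\le C\log T$, and hence $Q_t\le C\log T$, whenever $n_{t-1}\le T$.

**Removing the conditioning.** Events (7) and (8) hold together with $\mathbb Q$-probability at least $1/2$. On histories of $T$ rounds allowed by $\mathbb Q$, the density of the true law is $(1-p_+)^F\ge p^F$, where $F$ is the number of exposed children in those rounds. The conclusion thus has true probability at least $\frac12p^{(16/p+64)\nu}\ge e^{-CL}$. ∎

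*Proof of Theorem 2.* Let $m=\lceil C\log T\rceil+2$, with $C$ from Lemma 6, and let $E_j=\{\tau_{1+jm}\le T\}$. When level $1+jm$ first appears, it is the highest level in the pool. Apply Lemma 6 at the end of that round with $x=2+jm$. This gives
$$\Pr(E_{j+1})\le(1-e^{-CL})\Pr(E_j).$$
Iterate $\lfloor(H-1)/m\rfloor\ge H/m-1$ times and enlarge $C$, using $L\ge1$. ∎

## Appendix D. Matching bounds and light tails

### D.1 Proof of Corollary 1

Part 1 follows from Theorem 2, taking $T=e^{\sqrt H}$, or $T=e^{aH}$ for a small $a=a(L)>0$. Part 2 and the upper bound in part 3 follow from Theorem 1.

It remains to bound the cost from below when $L\ge c\log H$. In round $t$ the pool has at least $Nt$ prefixes, so each is selected with probability at most $\rho+1/(Bt)$. Thus $W_t=\sum_{z\in\mathcal P_t}e^{q(z)}$ satisfies
$$\mathbb EW_t\le(1+eB\rho+e/t)\,\mathbb EW_{t-1}.$$
The event $\tau_H\le T$ requires $N_0\le T$ and allows at most $T/N$ rounds. Since $W_0\le eN_0$,
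$$\Pr(\tau_H\le T)\le(eT)^{1+e}\exp(eT/L-H).$$
This tends to zero for $T=c'H\log H$ with $c'$ small. ∎

### D.2 Proof of the upper bound in Theorem 3

Choose $a\ge0$ with $Bp_+G(a)=1$, and take $N_0=3BH$. In round $t$, select every prefix with $r_{\rm PRM}(z)>\psi(t+a)$. This rule is monotone. Define the *lag* of $z$ in round $t$ as $t-q(z)\ge0$. A prefix of lag $\ell$ is selected exactly when $\eta>a+\ell$.

**Success.** The selected prefixes of lag zero form a Galton–Watson process with offspring law $\mathrm{Bin}(B,1/B)$. This has mean one and variance at most one. By the second moment method, a single ancestor has descendants $H-1$ generations later with probability at least $1/H$. Each initial prefix is such an ancestor with probability $1/B$. So level $H$ is reached by round $H-1$ with probability at least $1-e^{-3}$.

**Cost.** The birth round and level of a prefix are determined before its error, and the thresholds are deterministic. Hence the expected numbers of prefixes at the finite lags evolve by a fixed upper triangular matrix $\mathbf A$. A prefix moves from lag $\ell$ to $\ell+1$, and its children have lag $\ell+1-\xi$. Therefore
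$$\mathbf A_{\ell\ell}=r_\ell:=Bp_+G(a+\ell)\le1,\qquad\sum_{\ell'>\ell}\mathbf A_{\ell\ell'}\le1+BG(a+\ell).$$

Put $\varphi(\ell)=(1+BG(a+\ell))\sum_{j=0}^Hr_\ell^j$, which is nonincreasing and at least one. For $t\le H$, row $\ell$ of $\mathbf A^t$ sums to at most $\prod_{i=0}^t\varphi(\ell+i)$. This follows by induction on $t$, splitting each path at its first increase in lag.

Only a constant number $\ell_0$ of lags have $r_\ell>1/2$. For the others, $\sum_jr_\ell^j\le e^{2r_\ell}$. Thus
$$\prod_{\ell=0}^H\varphi(\ell)\le(H+1)^{\ell_0}\exp\big(3B(I(H)+1)\big).$$
The expected number of prefixes generated in $H-1$ rounds is at most $N_0(1+BH)$ times this bound. The actual number exceeds four times its mean with probability at most $1/4$. Since $1/4+e^{-3}<1/2$, the budget is at most $\exp(C(\log H+I(H)))$. ∎

### D.3 Proof of Proposition 1

**Part 1.** For Gaussian errors of variance $\sigma^2$, the density divided by $G(x-1)$ is $O(xe^{-x/\sigma^2})$ as $x\to\infty$. So the hypothesis holds.

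In general, choose $h_0$ with $\mathbb E[\mathbf 1\{\eta>h_0\}/G(\eta-1)]\le p/2$. Put
$$\beta=p\,\mathbb E(1+\eta-h_0)_+>0,\qquad \Phi(h)=\frac{\beta\,\mathbf 1\{h>h_0\}}{p\,G(h-1)},$$
so that $\mathbb E\Phi(\eta)\le\beta/2$. Condition on an initial pool containing a prefix of finite level. Let $\Psi_t=s-\Phi(h)$, where $s$ and $h$ are the untransformed score and the error of the top prefix. The value $s$ never decreases.

If $h\le h_0$, the expected increase of $s$ is at least $\beta$. If $h>h_0$, the top prefix is replaced with probability at least $pG(h-1)$, which removes the penalty $\Phi(h)$ and contributes at least $\beta$. In both cases the new penalty costs at most $\beta/2$ in expectation. So $\Psi_t$ has drift at least $\beta/2$.

Let $\tau$ be the round in which level $H$ is reached, truncated at a fixed time. Choose $a\ge0$ with $\mathbb E(\eta-a)_+\le\beta/4$. By Wald's identity, the positive part of the largest error drawn in rounds $1,\dots,\tau$ has mean at most $a+\beta\,\mathbb E\tau/4$. Optional stopping gives
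$$\tfrac\beta2\,\mathbb E\tau\le H+a+\tfrac\beta4\,\mathbb E\tau+C(\mathcal P_0),$$
where $C(\mathcal P_0)$ is finite and independent of $H$. Remove the truncation. For large $N_0$ the initial pool has a prefix of finite level with probability at least $0.9$, so Markov's inequality gives budget $O(H)$. The bound $\tau_H\ge H$ gives the reverse inequality.

**Part 2.** Let $f=\Pr(\xi=-\infty)$. Success requires at least $H-1$ rounds, each with a child of finite level. This costs at least $N(H-1)$ prefixes and has probability at most $(1-f^N)^{H-1}$. For this probability to be at least $1/2$ we need $N=\Omega(\log H)$. ∎
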